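\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\Lf}{\mathcal{L}_{\mathrm{full}}}
\newcommand{\Lb}{\mathcal{L}_{\mathrm{batch}}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\UFM}{\textup{UFM}$_+$}

\title{Supervised Contrastive Loss with ReLU and More Classes than Dimensions: Merged Orthogonal Frames and Sparse Binary Codes}
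\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kini et al.\ proved that the supervised contrastive loss (SCL) over non-negative unit-norm embeddings is minimized by an orthogonal frame, provided that the dimension $d$ is at least the number of classes $k$. We remove this assumption. For every $d$, every $k$, all class sizes and every temperature $\tau\ge\tau_\star\approx0.531$, we determine the optimal loss and all global minimizers: the classes merge into $\min(d,k)$ mutually orthogonal groups, which solve an explicit load-balancing problem. The range includes the value $\tau=1$ of the original theorem, and the constant $\tau_\star$ is best possible. The characterization extends to the expected loss of randomly reshuffled mini-batches. Below $\tau_\star$ a different geometry appears. At every fixed temperature, when $d$ is large and the effective number of classes is much larger than $d$, we show that the optimal embeddings approach normalized binary vectors with about $0.63/\tau$ non-zero entries. For balanced classes and temperatures in explicit intervals, we prove a bound at finite size whose equality cases are exactly the regular binary codes in which two words share at most one coordinate.
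\end{abstract}

\section{Introduction}

A deep classifier that is trained well past zero training error tends to leave its last-layer embeddings in a rigid arrangement. Papyan, Han and Donoho \cite{PHD} observed that, under the cross-entropy (CE) loss and balanced data, the embeddings of each class collapse to a point and the $k$ points form a regular simplex. The usual tool for explaining such observations is the unconstrained-features model (UFM) \cite{MPP,Fang}, which minimizes the loss directly over the embeddings. Graf et al.\ \cite{Graf} used it to show that the simplex is also optimal for the supervised contrastive loss (SCL) of \cite{Khosla} when classes are balanced.

Kini et al.\ \cite{Kini} then modeled a final ReLU by restricting the embeddings to the non-negative orthant. Their main theorem says that the optimal class-means form an orthogonal frame (OF), whatever the class sizes. It needs the embedding dimension $d$ to be at least $k$. The proof bounds each inner product between different classes from below by zero, and for $d<k$ these bounds cannot all be tight. They leave the case $d<k$ open. This case is common in practice: \cite{Khosla} computes the loss on $128$-dimensional embeddings of $1000$ classes. \emph{What replaces the orthogonal frame when there is no room for one?}

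One might expect the classes to spread out over the orthant. We show that, in the setting of the theorem of \cite{Kini}, this never happens. The frame survives, and several classes share each of its vectors. Classes spread out only at lower temperatures, and when there are many of them they do so by forming sparse binary codes.

\subsection{Summary of contributions}

\noindent\textbf{All dimensions.} Let $\beta_\star\approx1.883$ be the positive solution of
\begin{equation}\label{eq:betastar}
e^{\beta}+1=2e^{\beta/\sqrt2},
\end{equation}
and let $\tau_\star=1/\beta_\star\approx0.531$. For $\tau\ge\tau_\star$, Thm.~\ref{thm:full} gives the optimal loss and all minimizers, with no condition on $d$, $k$ or the imbalance. Its special case $\tau=1$, $d\ge k$ is \cite[Thm.~1]{Kini}. For every $d<k$ its lower bound is strictly larger than theirs. Thm.~\ref{thm:mini} is the mini-batch version.

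\medskip
\noindent\textbf{Impact of temperature.} For $d\ge k$ the optimal geometry does not depend on $\tau$ \cite{Kini}. For $d<k$ it does, and Thm.~\ref{thm:sharp} shows that $\tau_\star$ is the exact threshold for every pair $k>d\ge2$. We also go below the threshold. Thm.~\ref{thm:asym} finds the limiting geometry for many classes at every temperature, and the limit is again insensitive to imbalance. Thm.~\ref{thm:design} identifies the exact minimizers for infinite families of balanced problems at arbitrarily low temperatures.

\section{Setup}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $\eb_1,\dots,\eb_d$ for the standard basis of $\R^d$. There are $n$ examples with labels $y_i\in[k]$, where $k\ge2$. Class $c$ has $n_c\ge2$ examples and frequency $\pi_c=n_c/n$. For $S\subseteq[k]$ let $N_S=\sum_{c\in S}n_c$. The embeddings are the columns $\h_i$ of $\Hb\in\R^{d\times n}$, and $\mub_c$ is the mean of class $c$. Throughout,
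\[
\beta=1/\tau,\qquad g(t)=e^{\beta t}-1=\sum_{j\ge1}a_jt^j,\qquad a_j=\beta^j/j!.
\]

The full-batch SCL is
\begin{equation}\label{eq:full}
\Lf(\Hb)=\sum_{i\in[n]}\frac1{n_{y_i}-1}\sum_{j\ne i,\;y_j=y_i}\log\Big(\sum_{l\ne i}e^{\beta(\h_i^\top\h_l-\h_i^\top\h_j)}\Big).
\end{equation}
As in \cite{Kini}, \UFM{} is the problem of minimizing the loss over the \emph{feasible} matrices, which are those with non-negative entries and unit-norm columns. Minimizers exist by compactness.

\begin{definition}[Neural collapse (NC)]
$\Hb$ satisfies NC if $\h_i=\mub_{y_i}$ for all $i$.
\end{definition}

\begin{definition}[Merged OF]
Let $\Pc$ be a partition of $[k]$ into non-empty groups. A feasible $\Hb$ is a merged OF with partition $\Pc$ if $\h_i=\h_j$ whenever $y_i$ and $y_j$ lie in the same group, and $\h_i^\top\h_j=0$ otherwise.
\end{definition}

Such a matrix exists if and only if $|\Pc|\le d$. The partition into singletons gives the OF geometry of \cite{Kini}. Orthogonal non-negative vectors have disjoint supports, so for $|\Pc|=d$ the groups sit at $\eb_1,\dots,\eb_d$.

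\begin{definition}[Regular $s$-sparse code]\label{def:code}
$\Hb$ is a regular $s$-sparse code if it satisfies NC and
\begin{enumerate}
\item each $\mub_c$ has $s$ entries equal to $1/\sqrt s$, and its other entries are zero;
\item the supports of two different classes share at most one coordinate;
\item each coordinate lies in the supports of exactly $q=ks/d$ classes.
\end{enumerate}
\end{definition}

\section{SCL with non-negativity constraints in any dimension}

\subsection{Full-batch SCL}

A merged OF with partition $\Pc$ has loss $\sum_{S\in\Pc}J(N_S)$, where
\[
J(N)=N\log\big(N-1+(n-N)e^{-\beta}\big).
\]
Our main result is that no other configuration does as well as the best of these.

\begin{theorem}[Full-batch minimizers in any dimension]\label{thm:full}
Let $\tau\ge\tau_\star$, and let $d$, $k$ and the class sizes be arbitrary. Every feasible $\Hb$ satisfies
\begin{equation}\label{eq:main}
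\Lf(\Hb)\ \ge\ \min_{|\Pc|=\min(d,k)}\ \sum_{S\in\Pc}N_S\log\big(N_S-1+(n-N_S)e^{-1/\tau}\big).
\end{equation}
Equality holds if and only if $\Hb$ is a merged OF whose partition attains the minimum.
\end{theorem}

The proof is in App.~\ref{app:main}. After showing that minimizers satisfy NC, we send each class $c$ independently to a random basis vector, choosing $\eb_r$ with probability proportional to $g(\mu_{c,r})$. For $\tau\ge\tau_\star$ this does not increase the expectation of $e^{\beta\mub_c^\top\mub_{c'}}$ for any pair of classes. By concavity of the logarithm, the expected loss does not increase either. It strictly decreases unless any two class-means were already equal or orthogonal.

The function $J$ is strictly convex, so the minimization in \eqref{eq:main} balances the number of examples across the axes. This has the following consequences.

\begin{corollary}\label{cor:partition}
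Let $\tau\ge\tau_\star$ and $2\le d<k$.
\begin{enumerate}
\item For balanced classes, the minimizers are the merged OFs with $d$ groups of $\lfloor k/d\rfloor$ or $\lceil k/d\rceil$ classes each.
\item In every minimizer, a class with $n_c\ge n/d$ has an axis to itself.
\item For $k=d+1$, the minimizers merge a pair of classes of smallest total size and keep all other classes apart.
\item $\Lf(\Hb)\ge dJ(n/d)$ for all feasible $\Hb$. This bound is attained if and only if the classes can be split into $d$ groups of equal total size. Deciding whether it is attained is strongly NP-hard.
\end{enumerate}
\end{corollary}

\begin{remark}[The cost of ReLU]
For $\tau\ge\tau_\star$ and $d<k$, a minimizer has only $d$ distinct embeddings. Every classifier built on it therefore has balanced training accuracy at most $d/k$, even for balanced data. Without ReLU, balanced classes remain distinct in dimension $k-1$, where they form a simplex \cite{Graf}.
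\end{remark}

\subsection{Mini-batch SCL}

Let $\Bc$ be a set of batches $B\subseteq[n]$, and let $n_{B,c}$ count the examples of class $c$ in $B$. Call $(B,i)$ an \emph{anchor} if $i\in B\in\Bc$ and $n_{B,y_i}\ge2$. The mini-batch loss $\Lb(\Hb)$ is the sum over all anchors of
\[
\ell_{B,i}(\Hb)=\frac1{n_{B,y_i}-1}\sum_{j\in B\setminus\{i\},\;y_j=y_i}\log\Big(\sum_{l\in B\setminus\{i\}}e^{\beta(\h_i^\top\h_l-\h_i^\top\h_j)}\Big).
\]

\begin{definition}[Symmetric batching]\label{def:sym}
$\Bc$ is symmetric if \textup{(i)} it is invariant under all label-preserving permutations of $[n]$, and \textup{(ii)} for each ordered pair $c\ne c'$, some $B\in\Bc$ has $n_{B,c}\ge2$ and $n_{B,c'}\ge1$.
\end{definition}

The full batch $\Bc=\{[n]\}$ is symmetric. So is the set of all batches of a fixed size between $3$ and $n$. When that size divides $n$, the resulting loss is proportional to the expected loss of one epoch of random reshuffling.

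\begin{theorem}[Mini-batch minimizers in any dimension]\label{thm:mini}
Let $\tau\ge\tau_\star$ and let $\Bc$ be symmetric. Every minimizer of \UFM{} with loss $\Lb$ is a merged OF with exactly $\min(d,k)$ groups. Hence the optimal loss is
\[
\min_{|\Pc|=\min(d,k)}\ \sum_{B\in\Bc}\ \sum_{c:\,n_{B,c}\ge2}n_{B,c}\log\big(N^{\Pc}_{B,c}-1+(|B|-N^{\Pc}_{B,c})e^{-1/\tau}\big),
\]
where $N^{\Pc}_{B,c}$ counts the examples in $B$ whose label lies in the group of $c$. The minimizers are exactly the merged OFs whose partitions attain this minimum.
\end{theorem}

\section{Temperature matters}

We now return to the full-batch loss and lower the temperature.

\subsection{When does the merged OF stop being optimal?}

Equation \eqref{eq:betastar} has a direct meaning. Suppose the axes carry equal loads, and consider one small class. Its repulsion from the first two axes is proportional to $e^\beta+1$ if it sits at $\eb_1$, and to $2e^{\beta/\sqrt2}$ if it sits at $(\eb_1+\eb_2)/\sqrt2$. The second position is better exactly when $\tau<\tau_\star$. App.~\ref{app:sharp} turns this comparison into the next statement.

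\begin{theorem}[The threshold is sharp]\label{thm:sharp}
Let $\tau<\tau_\star$ and $d\ge2$. No minimizer of $\Lf$ in \UFM{} is a merged OF in either of the following cases.
\begin{enumerate}
\item $k>d$ is arbitrary, $d$ classes have size $N$, the others have size $2$, and $N$ is large enough in terms of $\tau,d,k$.
\item The classes are balanced and $k$ is large enough in terms of $\tau,d$.
\end{enumerate}
\end{theorem}

\subsection{Many classes form sparse binary codes}

It is convenient to measure the loss by the quantity $\Ec(\Hb)$ defined by
\begin{equation}\label{eq:E}
\Lf(\Hb)=n\log\big(ne^{-\beta}(1+\Ec(\Hb))-1\big).
\end{equation}
It is a strictly increasing function of $\Lf(\Hb)$, so it has the same minimizers. Put $G(v)=v\,g(1/\sqrt v)$ for $v>0$. For an integer $s\ge1$ and $\theta\in[0,1]$, put
\begin{equation}\label{eq:Q}
Q(s+\theta)=(1-\theta)^2G(s^2)+2\theta(1-\theta)\,G(s(s+1))+\theta^2G((s+1)^2).
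\end{equation}
Lemma~\ref{lem:var} shows that $Q$ has a unique minimizer $\sigma$ on $[1,\infty)$. We write $\Gamma=Q(\sigma)$. Both numbers depend only on $\tau$. The lemma also shows that $\sigma=1$ if and only if $\tau\ge\tau_\star$, and that
\[
\lfloor\beta/z_0\rfloor\le\sigma\le\lceil\beta/z_0\rceil,
\]
where $z_0\approx1.594$ is the positive solution of $ze^z=2(e^z-1)$.

For non-negative $\x\in\R^d$, let $\x^\downarrow\in\ell^2$ list its entries in non-increasing order, followed by zeros. Let $\bb_s\in\ell^2$ have its first $s$ entries equal to $1/\sqrt s$ and the rest zero.

\begin{theorem}[Optimal geometry at every temperature]\label{thm:asym}
Fix $\tau>0$. There is a constant $C$, depending only on $\tau$, such that for all $d$, $k$ and class sizes,
\begin{equation}\label{eq:two-sided}
\frac\Gamma d\ \le\ \min_{\Hb\ \mathrm{feasible}}\Ec(\Hb)\ \le\ \frac\Gamma d+C\Big(\frac1{d^2}+\sum_{c}\pi_c^2\Big).
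\end{equation}
Write $\sigma=s+\theta$ with $s=\lfloor\sigma\rfloor$. Take any sequence of problems with $d\to\infty$ and $d\sum_c\pi_c^2\to0$, and any minimizer of each. These minimizers satisfy NC, and
\[
\sum_c\pi_c\,\delta_{\mub_c^\downarrow}\ \longrightarrow\ (1-\theta)\,\delta_{\bb_s}+\theta\,\delta_{\bb_{s+1}}
\]
weakly, as probability measures on $\ell^2$ with its norm topology.
\end{theorem}

For balanced classes, $d\sum_c\pi_c^2\to0$ means $k/d\to\infty$. In the limit, a fraction $1-\theta$ of the examples have $s$ equal active coordinates and the rest have $s+1$. At $\tau=0.1$, the value used in the experiments of \cite{Kini}, evaluating \eqref{eq:Q} gives $\sigma\approx6.09$ and $\Gamma\approx154.6$. By comparison, every merged OF with $d\le k$ has $d\,\Ec\ge g(1)\approx22025$ at this temperature.

\subsection{Exact minimizers at low temperature}

Let $s\ge2$ be an integer and consider the condition
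\begin{equation}\label{eq:window}
G(s^2)<\min\{G(s(s-1)),\,G(s(s+1))\}.
\end{equation}
It holds on an open interval of values of $\beta$ containing $sz_0$. Numerically, the interval is about $(2.66,3.52)$ for $s=2$ and $(4.31,5.13)$ for $s=3$.

\begin{theorem}[Sparse codes are exact minimizers]\label{thm:design}
Suppose that $\tau$ and $s\ge2$ satisfy \eqref{eq:window}. There is a constant $K$, depending only on $\tau$, with the following property. If all classes have size $n_0$ and $k\ge Kd$, then with $q=ks/d$ every feasible $\Hb$ satisfies
\begin{equation}\label{eq:design}
\Lf(\Hb)\ \ge\ n\log\Big(n_0-1+n_0e^{-\beta}\big[k-1+s(q-1)(e^{\beta/s}-1)\big]\Big).
\end{equation}
Equality holds if and only if $\Hb$ is a regular $s$-sparse code.
\end{theorem}

Regular $2$-sparse codes correspond to the $q$-regular simple graphs on $d$ vertices, with one class for each edge. For general $s$ and $q$, the classical transversal designs give examples. Take a prime $p\ge\max(s,q)$, index the $d=sp$ coordinates by $[s]\times\mathbb Z_p$, and index the $k=qp$ classes by $(u,v)\in[q]\times\mathbb Z_p$. Give class $(u,v)$ the support $\{(i,ui+v):i\in[s]\}$. Two distinct affine functions over $\mathbb Z_p$ agree at most once, and each coordinate is used by exactly one class for each $u$. So at each temperature satisfying \eqref{eq:window}, the theorem determines all minimizers for infinitely many pairs $(d,k)$. Thms.~\ref{thm:asym} and \ref{thm:design} are proved in App.~\ref{app:low}.

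\section{More related work}

The closest work is \cite{Kini}, whose model we use. Subsequent analyses of contrastive losses under imbalance mostly omit the non-negativity constraint. Behnia and Thrampoulidis \cite{BT} study the landscape of SCL and a convex relaxation. Vock et al.\ \cite{Vock} prove collapse and uniqueness of the optimal Gram matrix at every temperature when $d\ge k$. Nguyen et al.\ \cite{Nguyen} prove collapse for a family of contrastive losses and describe the class-means by a convex program. Jeong et al.\ \cite{Jeong} show that the simplex fails to be optimal for long-tailed data. Our collapse lemma (Lemma~\ref{lem:nc}) is in the spirit of these results, and its first step is the use of Jensen's inequality in \cite{Graf,Kini}.

For more classes than dimensions, Jiang et al.\ \cite{Jiang} study CE as $\tau\to0$. Alcala et al.\ \cite{Alcala} treat CE for $d+2\le k\le2d$ and find that the temperature selects among the optimal zero-temperature codes. Both work on the whole sphere. Wang et al.\ \cite{Wang} observe that non-negative contrastive features are sparse. They derive optimal features for a spectral loss when the dimension is at least the number of latent classes. We know of no earlier description of the minimizers of \UFM{} for $d<k$.

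Repeated orthonormal bases are also known to minimize certain $p$-frame energies on the sphere; see Glazyrin and Park \cite{GP}. Our proof uses independent randomized rounding, a technique of Raghavan and Thompson \cite{RT}. The reweighting in Lemma~\ref{lem:harm} comes from the theorem of Leinster and Meckes \cite{LM} that the maximum diversity of a symmetric similarity matrix does not depend on the order of the diversity. We prove the inequality we need directly.

\section{Concluding remarks}

For $\tau\ge\tau_\star$, the minimizers of SCL with non-negative embeddings are now known in every dimension and under every imbalance. The description is valid on exactly this range of temperatures. Below $\tau_\star$ our results are partial. Thm.~\ref{thm:asym} gives the geometry only in a limit, and Thm.~\ref{thm:design} needs balanced classes, a large ratio $k/d$ and a temperature satisfying \eqref{eq:window}. In particular, we do not determine the low-temperature minimizers when $k$ is only slightly larger than $d$. All our statements concern global minimizers of \UFM. We have not tested whether trained networks reach them.

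\begin{thebibliography}{99}\small
\bibitem{Alcala} J.~Alcala, R.~Andreeva, V.~A.~Kobzar, D.~G.~Mixon, S.~Na, S.~Sule, Y.~Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.
\bibitem{BT} T.~Behnia, C.~Thrampoulidis. Supervised contrastive representation learning: Landscape analysis with unconstrained features. arXiv:2402.18884, 2024.
\bibitem{Fang} C.~Fang, H.~He, Q.~Long, W.~J.~Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS}, 2021.
\bibitem{GJ} M.~R.~Garey, D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{GP} A.~Glazyrin, J.~Park. Repeated minimizers of $p$-frame energies. arXiv:1901.06096, 2019.
\bibitem{Graf} F.~Graf, C.~Hofer, M.~Niethammer, R.~Kwitt. Dissecting supervised contrastive learning. \emph{ICML}, 2021.
\bibitem{Jeong} J.~Jeong, J.~Sohn, K.~Lee. Rethinking representation geometry in supervised contrastive learning under long-tailed data. arXiv:2610.32039, 2026.
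\bibitem{Jiang} J.~Jiang, J.~Zhou, P.~Wang, Q.~Qu, D.~Mixon, C.~You, Z.~Zhu. Generalized neural collapse for a large number of classes. arXiv:2310.05351, 2023.
\bibitem{Khosla} P.~Khosla et al. Supervised contrastive learning. \emph{NeurIPS}, 2020.
\bibitem{Kini} G.~R.~Kini, V.~Vakilian, T.~Behnia, J.~Gill, C.~Thrampoulidis. Symmetric neural-collapse representations with supervised contrastive loss: The impact of ReLU and batching. \emph{ICLR}, 2024. arXiv:2306.07960.
\bibitem{LM} T.~Leinster, M.~W.~Meckes. Maximizing diversity in biology and beyond. \emph{Entropy}, 2016. arXiv:1512.06314.
\bibitem{MPP} D.~G.~Mixon, H.~Parshall, J.~Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
\bibitem{Nguyen} T.~Nguyen, S.~Aeron, D.~R.~Brown III, P.~Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
\bibitem{PHD} V.~Papyan, X.~Y.~Han, D.~L.~Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 2020.
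\bibitem{RT} P.~Raghavan, C.~D.~Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 1987.
\bibitem{Vock} R.~Vock, E.~Duchesnay, B.~Dufumier. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943, 2026.
\bibitem{Wang} Y.~Wang, Q.~Zhang, Y.~Guo, Y.~Wang. Non-negative contrastive learning. \emph{ICLR}, 2024. arXiv:2403.12459.
\end{thebibliography}

\appendix

\bigskip
\noindent\textbf{Additional notation and elementary facts.} Let $\Xc$ be the set of non-increasing, non-negative sequences of unit norm in $\ell^2$. A function on $\Xc$ is evaluated at a non-negative unit vector $\x\in\R^d$ through $\x^\downarrow$. We use three facts about $g$ and $G$.
\begin{enumerate}
\item[(F1)] $g(\sum_rt_r)\ge\sum_rg(t_r)$ for $t_r\ge0$, and the inequality is strict if two of the $t_r$ are positive. This follows from $g(t+t')=g(t)+g(t')+g(t)g(t')$.
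\item[(F2)] $G(v)=\sum_ja_jv^{1-j/2}$ is strictly convex in $\log v$. Also $G(v)=\beta^2(e^z-1)/z^2$ with $z=\beta/\sqrt v$. So $G$ strictly decreases up to $v=(\beta/z_0)^2$ and strictly increases afterwards.
\item[(F3)] For fixed $v'>v$, the series in (F2) shows that $(G(v')-G(v))/\beta^2$ strictly decreases in $\beta$, from $+\infty$ to $-\infty$. In particular, \eqref{eq:betastar} has exactly one positive solution, and $G(2)\ge G(1)$ if and only if $\beta\le\beta_\star$.
\end{enumerate}
Facts (F2) and (F3) also show that \eqref{eq:window} defines an open interval containing $sz_0$. Finally, if $\Hb$ is feasible and satisfies NC, then
\begin{equation}\label{eq:Z}
\Lf(\Hb)=\sum_cn_c\log\big(ne^{-\beta}Z_c-1\big),\qquad Z_c:=\sum_{c'\in[k]}\pi_{c'}e^{\beta\mub_c^\top\mub_{c'}}\in[1,e^\beta].
\end{equation}

\section{Proof of Thms.~\ref{thm:full} and \ref{thm:mini}}\label{app:main}

Thm.~\ref{thm:full} is the case $\Bc=\{[n]\}$ of Thm.~\ref{thm:mini}. We prove the latter after three lemmas.

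\subsection{Collapse}

\begin{lemma}\label{lem:nc}
Let $\Bc$ be symmetric. For every $d$ and every $\tau>0$, all minimizers of \UFM{} with loss $\Lb$ satisfy NC.
\end{lemma}

\begin{proof}
Let $\Hb$ be feasible and violate NC. For an anchor $(B,i)$ with $y_i=c$, let $\alpha\le1$ be the mean of $\h_i^\top\h_j$ over the other examples $j$ of class $c$ in $B$. Then
\[
\ell_{B,i}(\Hb)=\log\sum_{l\in B\setminus\{i\}}e^{\beta(\h_i^\top\h_l-\alpha)}
\ \ge\ \log\Big(n_{B,c}-1+\sum_{l\in B,\;y_l\ne c}e^{\beta(\h_i^\top\h_l-1)}\Big)=:\tilde\ell_{B,i}.
\]
Here we applied Jensen's inequality to the terms of class $c$, and $\alpha\le1$ to the others. The inequality is strict if $\alpha<1$ and $B$ contains another class. Take $i,j$ with $y_i=y_j$ and $\h_i\ne\h_j$. By Def.~\ref{def:sym}, some batch contains $i$, $j$ and an example of another class. Hence $\Lb(\Hb)>\sum\tilde\ell_{B,i}$, where the sum is over all anchors.

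Independently for each class $c$, draw a uniform example $I_c$ of that class. Define the feasible matrix $\Hb'$ by $\h'_i=\h_{I_{y_i}}$. Say that an anchor $(B,i)$ has type $(\nu,c)$ if $y_i=c$ and $n_{B,c'}=\nu_{c'}$ for all $c'$. Every anchor of this type has
\[
\ell_{B,i}(\Hb')=F_{\nu,c}:=\log\Big(\nu_c-1+\sum_{c'\ne c}\nu_{c'}\,e^{\beta(\h_{I_c}^\top\h_{I_{c'}}-1)}\Big).
\]

Now draw $(B,i)$ uniformly among the anchors of type $(\nu,c)$. For each $c'\ne c$ with $\nu_{c'}>0$, independently draw a uniform example $l_{c'}$ of class $c'$ from $B$. By invariance, $\Bc$ contains every batch with counts $\nu$. So $i$ and the $l_{c'}$ are independent and uniform in their classes, as are $I_c$ and the $I_{c'}$. Therefore
\[
\E F_{\nu,c}=\E\log\Big(\nu_c-1+\sum_{c'\ne c,\;\nu_{c'}>0}\nu_{c'}\,e^{\beta(\h_i^\top\h_{l_{c'}}-1)}\Big)\le\E\,\tilde\ell_{B,i},
\]
by Jensen's inequality conditionally on $(B,i)$. Multiply by the number of anchors of this type and sum over types. This gives $\E\Lb(\Hb')\le\sum\tilde\ell_{B,i}<\Lb(\Hb)$, so $\Hb$ is not a minimizer.
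\end{proof}

\subsection{A problem for a single vector}

In this section we need the next lemma for one exponential. The version with two is used in App.~\ref{app:low}.

\begin{lemma}\label{lem:flat}
Let $\Phi(t)=\omega_1(e^{u_1t}-1)+\omega_2(e^{u_2t}-1)$, where $\omega_1,\omega_2\ge0$ are not both zero and $0<u_1\le u_2\le2u_1$. Define $V:\Xc\to(0,\infty]$ by $V(\x)=\sum_r\Phi(x_r)$. Then $\{V\le A\}$ is compact in $\ell^2$ for every finite $A$. The function $V$ attains its minimum, and every minimizer equals $\bb_t$ for some integer $t\ge1$.
\end{lemma}

\begin{proof}
We have $\Phi(t)\ge\Phi'(0)t$. So $V(\x)\le A$ implies $x_r\le A/(\Phi'(0)r)$ for all $r$, and the sublevel set is relatively compact. It is closed by Fatou's lemma. Thus a minimizer $\x$ exists. We must show that its positive entries are all equal.

Suppose that it has two entries $0<t_1<t_2$. Put $\varphi(p)=\Phi(\sqrt p)$ and $\kappa=\Phi''/\Phi'$. Then
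\begin{equation}\label{eq:phi}
\varphi'(t^2)=\frac{\Phi'(t)}{2t},\qquad \varphi''(t^2)=\frac{\varphi'(t^2)}2\Big(\frac{\kappa(t)}t-\frac1{t^2}\Big).
\end{equation}
We may vary $t_1^2$ and $t_2^2$ with their sum fixed, and then sort the entries again. Minimality gives $\varphi'(t_1^2)=\varphi'(t_2^2)$ and $\varphi''(t_1^2)+\varphi''(t_2^2)\ge0$. By \eqref{eq:phi}, these conditions say
\begin{equation}\label{eq:kkt}
\int_{t_1}^{t_2}\kappa(t)\,dt=\log\frac{t_2}{t_1},\qquad \frac{\kappa(t_1)}{t_1}+\frac{\kappa(t_2)}{t_2}\ge\frac1{t_1^2}+\frac1{t_2^2}.
\end{equation}
Both conditions, and the hypothesis on $u_1,u_2$, are preserved when we divide $t_1,t_2$ by a positive constant and multiply $u_1,u_2$ by it. So we may assume $t_1=e^{-v}$ and $t_2=e^v$ with $v>0$. The mean of $\kappa$ on $[t_1,t_2]$ is then $\bar\kappa=v/\sinh v<1$.

The number $\kappa(t)$ is the mean of the distribution on $\{u_1,u_2\}$ with weights proportional to $\omega_iu_ie^{u_it}$. The variance of this distribution is $\kappa'(t)$, and its third central moment is $\kappa''(t)$. Hence $\kappa$ is non-decreasing. Since $u_2-u_1\le u_1\le\bar\kappa<1$, we also have $|\kappa''|\le(u_2-u_1)^3\le\bar\kappa^2$. The error bound for the trapezoidal rule, together with $(t_2-t_1)\bar\kappa=2v$, gives
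\[
\frac{\kappa(t_1)+\kappa(t_2)}2\le\bar\kappa+\frac{(t_2-t_1)^2\bar\kappa^2}{12}\le1+\frac{v^2}3\le\cosh v.
\]
Using $\kappa(t_1)\le\kappa(t_2)$, we obtain
\[
\kappa(t_1)e^v+\kappa(t_2)e^{-v}\le\big(\kappa(t_1)+\kappa(t_2)\big)\cosh v\le2\cosh^2v<2\cosh2v.
\]
This contradicts the second condition in \eqref{eq:kkt}.
\end{proof}

\subsection{Rounding to the coordinate axes}

For a non-negative unit vector $\x\in\R^d$, define the probabilities $p_r(\x)=g(x_r)/\sum_{r'}g(x_{r'})$.

\begin{lemma}\label{lem:round}
If $\beta\le\beta_\star$, then all non-negative unit vectors $\x,\y\in\R^d$ satisfy
\[
g(1)\sum_rp_r(\x)p_r(\y)\le g(\x^\top\y).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flat} with $\Phi=g$, the sum $\sum_rg(x_r)$ is at least the minimum of $G(t)$ over integers $t\ge1$. By (F3) we have $G(2)\ge G(1)$. By the convexity in (F2), that minimum is therefore $G(1)=g(1)$. So $p_r(\x)\le g(x_r)/g(1)$, and likewise for $\y$.

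For $t,t'\in[0,1]$ we have Chebyshev's sum inequality
\[
g(1)g(tt')-g(t)g(t')=\frac12\sum_{i,j\ge1}a_ia_j\,(t^i-t^j)\big((t')^i-(t')^j\big)\ge0.
\]
Combining these bounds with (F1) gives
\[
g(1)\sum_rp_r(\x)p_r(\y)\le\sum_r\frac{g(x_r)g(y_r)}{g(1)}\le\sum_rg(x_ry_r)\le g(\x^\top\y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:mini}]
Let $\Hb$ be a minimizer. It satisfies NC by Lemma~\ref{lem:nc}. Draw independent indices $R_1,\dots,R_k\in[d]$ with $\Pr(R_c=r)=p_r(\mub_c)$. Define the feasible matrix $\Hb'$ by $\h'_i=\eb_{R_{y_i}}$. For an anchor $(B,i)$ of class $c$ we have $\ell_{B,i}(\Hb')=\log X_{B,c}$, where
\[
X_{B,c}=n_{B,c}-1+e^{-\beta}\sum_{c'\ne c}n_{B,c'}\big(1+g(1)\mathbf 1[R_c=R_{c'}]\big).
\]
Jensen's inequality and Lemma~\ref{lem:round} give
\begin{align*}
\E\,\ell_{B,i}(\Hb')&\le\log\E X_{B,c}\\
&\le\log\Big(n_{B,c}-1+e^{-\beta}\sum_{c'\ne c}n_{B,c'}\big(1+g(\mub_c^\top\mub_{c'})\big)\Big)=\ell_{B,i}(\Hb).
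\end{align*}
Since $\Hb$ is a minimizer, equality holds for every anchor. The logarithm is strictly concave, so each $X_{B,c}$ is almost surely constant.

Suppose that $c\ne c'$ and $\mub_c^\top\mub_{c'}>0$. Choose a coordinate $r$ in both supports, and a batch with $n_{B,c}\ge2$ and $n_{B,c'}\ge1$. The event $R_c=r$ has positive probability. Conditionally on it, the indicators in $X_{B,c}$ are independent. Their weighted sum has variance zero, so $\mathbf 1[R_{c'}=r]$ is constant. Since $p_r(\mub_{c'})>0$, this forces $p_r(\mub_{c'})=1$, that is, $\mub_{c'}=\eb_r$. Exchanging $c$ and $c'$ gives $\mub_c=\eb_r$. Thus any two class-means are equal or orthogonal, and $\Hb$ is a merged OF with at most $\min(d,k)$ groups.

If it had fewer groups, we could split a group of at least two classes into two and place all groups on distinct basis vectors. No anchor loss would increase, and by Def.~\ref{def:sym}(ii) at least one would strictly decrease. So there are exactly $\min(d,k)$ groups. The loss of a merged OF depends only on its partition and equals the double sum in the theorem. The remaining claims follow.
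\end{proof}

\section{Proof of Cor.~\ref{cor:partition} and Thm.~\ref{thm:sharp}}\label{app:sharp}

Let $2\le d<k$. We start with some facts that hold at every temperature. By the splitting argument above, a best merged OF has exactly $d$ groups. For $N\in[2,n]$,
\[
J''(N)=\frac{(1-e^{-\beta})\big(N-2+(2n-N)e^{-\beta}\big)}{\big(N-1+(n-N)e^{-\beta}\big)^2}>0.
\]
Hence every merged OF has loss at least $dJ(n/d)$, which is the same as $\Ec\ge g(1)/d$. Equality holds exactly when there are $d$ groups of equal total size. Moreover, every partition $\Pc$ that attains the minimum in \eqref{eq:main} satisfies
\begin{equation}\label{eq:exchange}
N_S-n_c\le N_{S'}\qquad\text{for all distinct }S,S'\in\Pc\text{ and all }c\in S.
\end{equation}
Indeed, if \eqref{eq:exchange} failed, then $S\ne\{c\}$, and moving $c$ from $S$ to $S'$ would lower the cost by strict convexity.

\subsection{Proof of Cor.~\ref{cor:partition}}

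By Thm.~\ref{thm:full}, it suffices to describe the optimal partitions.

(1) By \eqref{eq:exchange}, the numbers of classes in two groups differ by at most one. All such partitions have the same cost.

(2) Suppose that $c$ shares its group $S$ with $c'$. Then $N_S>n/d$. By \eqref{eq:exchange}, every other group has $N_{S'}\ge N_S-n_{c'}\ge n/d$. The total would exceed $n$.

(3) Exactly one pair $c,c'$ is merged. Relative to the partition into singletons, this adds $J(n_c+n_{c'})-J(n_c)-J(n_{c'})$ to the cost. Since $J'$ is strictly increasing, this quantity strictly increases in each of $n_c$ and $n_{c'}$.

(4) The bound and its equality case were shown above. The problem 3-Partition asks whether $3d$ positive integers with sum $dA$, each strictly between $A/4$ and $A/2$, can be split into $d$ groups of sum $A$. It is strongly NP-complete \cite{GJ}. Use twice these integers as class sizes. \qed

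\subsection{Proof of Thm.~\ref{thm:sharp}}

Take any sequence of problems with $N\to\infty$ in case 1, or with $k\to\infty$ in case 2. It suffices to show that a best merged OF is eventually not a minimizer.

All its groups satisfy $N_S/n\to1/d$. In case 2 this is immediate from \eqref{eq:exchange}. In case 1, a group with two large classes would leave another group with none, which violates \eqref{eq:exchange} once $N>2k$. In both cases $n\to\infty$, and there is a class $c$ with $\pi_c\to0$. Number the axes so that $\mub_c=\eb_1$, and move class $c$ to $(\eb_1+\eb_2)/\sqrt2$.

Put $Y_{c'}=Z_{c'}-e^\beta/n$, so that \eqref{eq:Z} reads $\Lf=\sum_{c'}n_{c'}\log(ne^{-\beta}Y_{c'})$. Let $\delta=G(1)-G(2)$, which is positive by (F3). Before the move, $Y_{c'}\to Y:=1+g(1)/d$ uniformly in $c'$. After the move, $Y_c\to1+G(2)/d=Y-\delta/d$. For a class $c'\ne c$ on axis $r$, the move changes $Y_{c'}$ by $\pi_c\Delta_r$, where
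\[
\Delta_1=g(1/\sqrt2)-g(1),\qquad\Delta_2=g(1/\sqrt2),\qquad\Delta_r=0\quad(r\ge3).
\]
The classes $c'\ne c$ on axis $r$ contain $n(1/d+o(1))$ examples. Their total loss therefore changes by $n_c\big(\Delta_r/(dY)+o(1)\big)$. Since $\sum_r\Delta_r=-\delta$, the change in $\Lf$ divided by $n_c$ tends to
\[
\log\Big(1-\frac{\delta}{dY}\Big)-\frac{\delta}{dY}<0.
\]
So the move eventually lowers the loss. \qed

\section{Proof of Thms.~\ref{thm:asym} and \ref{thm:design}}\label{app:low}

Both theorems follow from inequality \eqref{eq:master} below. To derive it, we first bound the loss by a quadratic energy. We then bound that energy by a convex function of the power sums of the class-means.

\subsection{From the loss to a quadratic energy}

\begin{lemma}\label{lem:harm}
Let $\Hb$ be feasible and satisfy NC. With $Z_c$ as in \eqref{eq:Z}, put $W=\sum_c\pi_c/Z_c$ and $w_c=\pi_c/(WZ_c)$. Then $w$ is a positive probability vector, and
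\[
\Ec(\Hb)\ge\sum_{c,c'}w_cw_{c'}\,g(\mub_c^\top\mub_{c'}),\qquad w_c\le e^\beta\pi_c,\qquad\sum_c|w_c-\pi_c|\le2\Ec(\Hb).
\]
\end{lemma}

\begin{proof}
Let $A=ne^{-\beta}$. The function $t\mapsto\log(A/t-1)$ has second derivative $t^{-2}-(A-t)^{-2}$, so it is convex on $(0,A/2]$. Each $1/Z_c$ lies in this interval, because $AZ_c\ge n_c\ge2$. Jensen's inequality in \eqref{eq:Z} gives $\Lf(\Hb)\ge n\log(A/W-1)$, that is, $1+\Ec(\Hb)\ge1/W$. Next, by symmetry in $c$ and $c'$,
\[
\sum_{c,c'}w_cw_{c'}e^{\beta\mub_c^\top\mub_{c'}}
\le\frac1{W^2}\sum_{c,c'}\pi_c\pi_{c'}e^{\beta\mub_c^\top\mub_{c'}}\,\frac{Z_c^{-2}+Z_{c'}^{-2}}2
=\frac1{W^2}\sum_c\frac{\pi_c}{Z_c}=\frac1W.
\]
This proves the first claim. The second holds because $Z_c\ge1$ and $W\ge e^{-\beta}$. For the third, $Ww_c$ is at most both $\pi_c$ and $w_c$. Hence $\sum_c|w_c-\pi_c|\le2(1-W)\le2(1/W-1)\le2\Ec(\Hb)$.
\end{proof}

\subsection{The optimal power sums}

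For finitely supported $\x\in\Xc$, let $\m(\x)=(\sum_rx_r^j)_{j\ge1}$. On bounded sequences we use the inner product $\langle\m,\m'\rangle=\sum_ja_jm_jm'_j$, with norm $\|\cdot\|_a$. Then
\[
\langle\m(\bb_s),\m(\x)\rangle=s\sum_rg(x_r/\sqrt s),\qquad\langle\m(\bb_s),\m(\bb_t)\rangle=G(st).
\]
For an integer $s\ge1$ and $\theta\in[0,1]$, put $\m^{s+\theta}=(1-\theta)\m(\bb_s)+\theta\,\m(\bb_{s+1})$. Thus $Q(\rho)=\|\m^\rho\|_a^2$ for all $\rho\ge1$.

\begin{lemma}\label{lem:var}
$Q$ has a unique minimizer $\sigma$, and $\lfloor\beta/z_0\rfloor\le\sigma\le\lceil\beta/z_0\rceil$. Write $\sigma=s+\theta$ with $s=\lfloor\sigma\rfloor$, and define
\[
V(\x)=\sum_r\Big[(1-\theta)\,s\,g\big(x_r/\sqrt s\big)+\theta\,(s+1)\,g\big(x_r/\sqrt{s+1}\big)\Big].
\]
\begin{enumerate}
\item $V\ge\Gamma$ on $\Xc$. Equality holds exactly on $\{\bb_t:t\in T\}$, where $T$ consists of one integer or two consecutive integers and contains $\lfloor\sigma\rfloor$ and $\lceil\sigma\rceil$. Outside any neighborhood of this set, $V-\Gamma$ is bounded below by a positive constant.
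\item Every finite convex combination $\bar\m=\sum_cw_c\m(\x_c)$ satisfies
\begin{equation}\label{eq:identity}
\|\bar\m\|_a^2=\Gamma+\|\bar\m-\m^\sigma\|_a^2+2\sum_cw_c\big(V(\x_c)-\Gamma\big).
\end{equation}
\item $\sigma=1$ if and only if $\tau\ge\tau_\star$. If \eqref{eq:window} holds for an integer $s\ge2$, then $\sigma=s$ and $T=\{s\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
$Q$ is continuous. On each interval $[s,s+1]$,
\begin{equation}\label{eq:Qprime}
\begin{aligned}
\tfrac12Q'(s+\theta)&=\langle\m^{s+\theta},\m(\bb_{s+1})-\m(\bb_s)\rangle\\
&=(1-\theta)\big[G(s(s+1))-G(s^2)\big]+\theta\big[G((s+1)^2)-G(s(s+1))\big].
\end{aligned}
\end{equation}
By (F2), this is positive if $s\ge\beta/z_0$ and negative if $s+1\le\beta/z_0$. So minimizers exist and lie in the stated range.

Call a point \emph{critical} if the right derivative of $Q$ there is non-negative and, unless the point is $1$, the left derivative is non-positive. Minimizers are critical. For now let $\sigma=s+\theta$ be any critical point, and define $\Gamma=Q(\sigma)$ and $V$ from it. For finitely supported $\x$ we have $V(\x)=\langle\m^\sigma,\m(\x)\rangle$. In particular, $\Gamma=(1-\theta)V(\bb_s)+\theta V(\bb_{s+1})$.

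If $0<\theta<1$, then \eqref{eq:Qprime} gives $V(\bb_s)=V(\bb_{s+1})=\Gamma$. If $\theta=0$, it gives $V(\bb_{s+1})\ge V(\bb_s)=\Gamma$, and also $V(\bb_{s-1})\ge\Gamma$ when $s\ge2$. The expression $V(\bb_t)=\sum_ja_jm^\sigma_jt^{1-j/2}$ is strictly convex in $\log t$. So in both cases its minimum over the positive integers is $\Gamma$, and the minimum is attained on a set $T$ of the stated form. Lemma~\ref{lem:flat} applies to $V$, because its two rates have ratio $\sqrt{(s+1)/s}\le2$. This proves the first two assertions of part 1. The third follows from compactness of the sublevel sets.

Part 2 is the expansion of $\|\bar\m-\m^\sigma\|_a^2$. Applied to $\bar\m=\m^\rho$, it gives $Q(\rho)\ge\Gamma+\|\m^\rho-\m^\sigma\|_a^2$. The first entry of $\m^\rho$ strictly increases with $\rho$. So the critical point $\sigma$ is the unique minimizer.

Finally, $1$ is critical if and only if $G(2)\ge G(1)$, which by (F3) means $\tau\ge\tau_\star$. Condition \eqref{eq:window} says that $s$ is critical and $V(\bb_{s\pm1})>V(\bb_s)$. This proves part 3.
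\end{proof}

Let $U(\x)=\sum_rg(x_r^2)$. By (F1), $U\le g(1)$ on $\Xc$. Take a feasible $\Hb$ that satisfies NC, let $w$ be as in Lemma~\ref{lem:harm}, and put $\bar\m=\sum_cw_c\m(\mub_c)$. Applying (F1) to the terms with $c\ne c'$ gives
\begin{equation}\label{eq:super}
\sum_{c,c'}w_cw_{c'}g(\mub_c^\top\mub_{c'})\ge\sum_{c,c'}w_cw_{c'}\sum_{r=1}^dg(\mu_{c,r}\mu_{c',r})+\sum_cw_c^2\big(g(1)-U(\mub_c)\big).
\end{equation}
Expanding $g$ and applying Cauchy--Schwarz for each $j$ gives
\begin{equation}\label{eq:cs}
\sum_{c,c'}w_cw_{c'}\sum_{r=1}^dg(\mu_{c,r}\mu_{c',r})=\sum_ja_j\sum_{r=1}^d\Big(\sum_cw_c\mu_{c,r}^j\Big)^2\ge\frac{\|\bar\m\|_a^2}d.
\end{equation}
With Lemma~\ref{lem:harm} and \eqref{eq:identity}, we conclude that
\begin{equation}\label{eq:master}
\Ec(\Hb)\ge\frac\Gamma d+\frac{\|\bar\m-\m^\sigma\|_a^2}d+\frac2d\sum_cw_c\big(V(\mub_c)-\Gamma\big)+\sum_cw_c^2\big(g(1)-U(\mub_c)\big).
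\end{equation}
All four terms on the right are non-negative.

\subsection{Proof of Thm.~\ref{thm:asym}}

\noindent\textbf{Lower bound.} Minimizers satisfy NC by Lemma~\ref{lem:nc}. So \eqref{eq:master} gives the lower bound in \eqref{eq:two-sided}.

\medskip
\noindent\textbf{Upper bound.} By concavity of the logarithm in \eqref{eq:Z}, a feasible matrix with NC has $1+\Ec\le\sum_c\pi_cZ_c$. In particular $\Ec\le g(1)$, which settles the dimensions $d\le s$ if $C\ge s^2g(1)$.

Let $d\ge s+1$. Independently for each class, choose the support size to be $s$ with probability $1-\theta$ and $s+1$ with probability $\theta$. Choose a uniformly random support of that size, and let $\mub_c$ be its normalized indicator vector.

Fix $c\ne c'$ and condition on their support sizes $t,t'$. Let $D$ be the number of shared coordinates, and let $\gamma=g(1/\sqrt{tt'})$. A given set of $i$ coordinates lies in the support of $c'$ with probability at most $(t'/d)^i$. Hence
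\[
\E e^{\beta\mub_c^\top\mub_{c'}}=\E(1+\gamma)^D=\sum_{i=0}^t\gamma^i\,\E\binom Di\le\Big(1+\frac{\gamma t'}d\Big)^t\le e^{G(tt')/d}.
\]
The variable $G(tt')$ takes at most three values, which depend only on $\tau$, and its mean is $Q(\sigma)=\Gamma$. Averaging over $t,t'$ gives $\E e^{\beta\mub_c^\top\mub_{c'}}\le1+\Gamma/d+C_1/d^2$, with $C_1$ depending only on $\tau$. Therefore
\[
\E\sum_c\pi_cZ_c\le1+\frac\Gamma d+\frac{C_1}{d^2}+e^\beta\sum_c\pi_c^2.
\]
Some realization is no larger than this mean, which proves the upper bound.

\medskip
\noindent\textbf{Limiting geometry.} Along the given sequence of minimizers, \eqref{eq:two-sided} gives $d\,\Ec\to\Gamma$. By \eqref{eq:master},
\[
\|\bar\m-\m^\sigma\|_a\to0\qquad\text{and}\qquad\sum_cw_c\big(V(\mub_c)-\Gamma\big)\to0.
\]
By Lemma~\ref{lem:var}(1), the mass that $\sum_cw_c\delta_{\mub_c^\downarrow}$ puts outside any neighborhood of $\{\bb_t:t\in T\}$ tends to zero. So every subsequence of these measures has a further subsequence that converges weakly to a probability measure on that set, which has at most two points.

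The function $\x\mapsto\sum_rx_r^4$ is bounded and continuous on $\Xc$, and it equals $1/t$ at $\bb_t$. Its integral is $\bar m_4$, which tends to $m_4^\sigma=(1-\theta)/s+\theta/(s+1)$. This identifies every subsequential limit as $(1-\theta)\delta_{\bb_s}+\theta\delta_{\bb_{s+1}}$. Finally, $\sum_c|w_c-\pi_c|\le2\Ec\to0$, so we may replace $w$ by $\pi$. \qed

\subsection{Proof of Thm.~\ref{thm:design}}

By Lemma~\ref{lem:var} we have $\sigma=s$, $T=\{s\}$, $\Gamma=s^2g(1/s)$ and $V(\x)=s\sum_rg(x_r/\sqrt s)$. Put $U_0=U(\bb_s)=s\,g(1/s)$. Since $s\ge2$, (F1) gives $U_0<g(1)$.

\medskip
\noindent\textbf{A bound independent of the dimension.} We claim that there is $\lambda>0$, depending only on $\tau$, such that
\begin{equation}\label{eq:lambda}
U(\x)-U_0\le\lambda\big(V(\x)-\Gamma\big)\qquad\text{for all }\x\in\Xc.
\end{equation}
Write $p_r=x_r^2$ and $\Delta(\x)=\sum_{r\le s}(p_r-1/s)^2+\sum_{r>s}p_r$. Let $\varphi(p)=s\,g(\sqrt{p/s})$, so that $V(\x)=\sum_r\varphi(p_r)$ and $U(\x)=\sum_rg(p_r)$. Since $\sum_rp_r=1$, both $f=g$ and $f=\varphi$ satisfy
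\begin{align*}
\sum_rf(p_r)-sf(1/s)={}&\sum_{r\le s}\big[f(p_r)-f(1/s)-f'(1/s)(p_r-1/s)\big]\\
&+\sum_{r>s}\big[f(p_r)-f'(1/s)\,p_r\big].
\end{align*}
The function $g$ is smooth on $[0,1]$ and vanishes at $0$. So $U-U_0\le C_2\Delta$ on $\Xc$ for some constant $C_2$.

We turn to $f=\varphi$. By (F2), the inequality $G(s^2)<G(s(s-1))$ forces $s(s-1)<(\beta/z_0)^2$. Since $s(s-1)\ge s^2/2$ and $z_0>\sqrt2$, we get $\beta>s$. Formula \eqref{eq:phi} with $\kappa=\beta/\sqrt s$ and $t=1/\sqrt s$ now gives $\varphi''(1/s)>0$. In addition, $\varphi(p)/p\to\infty$ as $p\downarrow0$. So there are $\eta_1>0$ and a neighborhood of $\bb_s$ in $\Xc$ on which $V-\Gamma\ge\eta_1\Delta$.

Outside this neighborhood, Lemma~\ref{lem:var}(1) gives $V-\Gamma\ge\eta_2>0$, while $U-U_0\le g(1)$. Thus \eqref{eq:lambda} holds with $\lambda=\max\{C_2/\eta_1,\,g(1)/\eta_2\}$.

\medskip
\noindent\textbf{The lower bound.} Set $K=\lambda e^\beta$. By Lemma~\ref{lem:nc}, it suffices to consider $\Hb$ satisfying NC. Lemma~\ref{lem:harm} gives $\lambda w_c\le\lambda e^\beta/k\le1/d$. Substituting \eqref{eq:lambda} into the last term of \eqref{eq:master}, we get
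\begin{equation}\label{eq:last}
\Ec(\Hb)\ge\frac\Gamma d+\frac1d\sum_cw_c\big(V(\mub_c)-\Gamma\big)+\big(g(1)-U_0\big)\sum_cw_c^2\ \ge\ \frac\Gamma d+\frac{g(1)-U_0}k.
\end{equation}
The right side equals $\big(g(1)+s(q-1)g(1/s)\big)/k$. Substituting this into \eqref{eq:E}, with $n=kn_0$, gives \eqref{eq:design}.

\medskip
\noindent\textbf{Equality.} Suppose that $\Hb$ attains the bound. Then it is a minimizer, so it satisfies NC, and every inequality leading to \eqref{eq:last} is an equality. The last step of \eqref{eq:last} forces $w_c=1/k$ and $V(\mub_c)=\Gamma$ for all $c$. Hence $\mub_c^\downarrow=\bb_s$. Equality in \eqref{eq:super} and the strictness in (F1) show that two supports share at most one coordinate. Equality in \eqref{eq:cs} for $j=1$ shows that $\sum_c\mu_{c,r}$ does not depend on $r$. So each coordinate lies in $ks/d$ supports, and $\Hb$ is a regular $s$-sparse code.

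Conversely, in a regular $s$-sparse code each class has inner product $1/s$ with exactly $s(q-1)$ other classes and is orthogonal to the rest. Then $Z_c=1+\big(g(1)+s(q-1)g(1/s)\big)/k$ for every $c$, and \eqref{eq:Z} gives equality in \eqref{eq:design}. \qed

\end{document}
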